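# Unpredictable Sales and the Price History: Sharp Limits on Randomized Intertemporal Price Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a firm gain by making its sales unpredictable? We consider a monopolist with commitment power and zero cost that posts nonnegative prices. Customers are risk neutral and do not discount. Each has a private valuation and a window of time in which to buy, and the joint distribution of these is arbitrary. We compare the best preannounced price sequence with the best stochastic price process, and show that the answer depends on what customers know about the past.

When all customers observe the entire history, randomization multiplies revenue by at most $e\approx2.718$. This constant is tight when demand may vary over time. For stationary demand, the best constant lies between $7/6$ and $e$.

When arriving customers see only a fixed finite number of past prices, no constant bound exists. For stationary demand with maximum willingness to wait $S$, the worst-case gain is then a factor $(1+o(1))\ln S$.

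The bound of $e$ rests on an exact representation: the optimal stopping values of a public price process, over all windows and valuations at once, are the hitting probabilities of one lottery over preannounced sequences.

*Keywords:* intertemporal pricing; randomized promotions; strategic customers; price history; optimal stopping; stockpiling

## 1. Introduction

Some firms hold sales on dates that everyone knows in advance. Others keep their customers guessing. A known sale attracts patient customers with low valuations, but it also lets every other patient customer wait at no risk. An uncertain sale makes waiting a gamble, and customers with high valuations will pay to avoid it.

Besbes and Lobel (2015) solved the problem of designing predictable sales. In their model, customers arrive in a stationary stream and differ in valuation and patience. They showed that a cycle of length at most twice the maximum patience is optimal, and that it can be computed efficiently. Their optimization ranges over deterministic price sequences, so it leaves part of their motivating question open. Why should a firm be predictable at all, and how much does it give up?

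We answer this question by allowing the firm to commit to any stochastic price process. Each customer then solves an optimal stopping problem, and her payment is no longer determined by the lowest price in her window.

**Main Contributions.** All results concern risk-neutral customers who do not discount, and none restricts the joint distribution of valuation and patience. We call a deterministic, preannounced price sequence a *calendar*.

(1) For any price process with a public history, we construct a lottery over calendars that represents it exactly. A customer's probability of finding an affordable price in the calendar equals her expected surplus under the process divided by her valuation (Theorem 1).

(2) We deduce that, with a public history, no price process earns more than $e$ times the optimal calendar revenue (Theorem 2). The constant cannot be improved over finite-horizon markets with time-varying demand (Proposition 1). The bound also holds in stationary markets, where we obtain a lower bound of $7/6$ (Proposition 2).

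(3) We determine the worst-case gain when the history is hidden. Whatever customers know, the gain is at most $\ln(S+1)+2$, where $S$ is the maximum willingness to wait (Theorem 3). If arriving customers see only the last $h$ prices, for any finite $h$, then for $S\ge3$ there are stationary markets in which the gain is at least $\ln S-5\ln\ln S-8$ (Theorem 4).

(4) Over a finite horizon and with a public history, the bound of $e$ extends to anonymous rationing and lotteries, and to consumers with unit demand per period who stockpile (§5).

Thus uncertainty that all customers share has bounded value. A larger gain requires that customers who face the same price hold different beliefs about what comes next.

**Related Literature.** The study of intertemporal price discrimination goes back to Stokey (1979) and Conlisk et al. (1984). We take the demand model and the effective price table from Besbes and Lobel (2015). Our Lemma 2 is a probabilistic counterpart of the splitting recursion in their dynamic program.

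Several papers show that randomization can help. Chen et al. (2023) study independent and Markovian promotions for two customer segments, and find that neither randomized nor cyclic pricing always dominates. Moon et al. (2018) derive gains from costly price monitoring, and Dilmé and Garrett (2025) derive them from risk aversion. Closest to our setting, Mashiah et al. (2022) separate pure from mixed pricing strategies for buyers who have a valuation and a deadline and who all face the price sequence from its start. We know of no earlier distribution-free bound on the gain with overlapping cohorts, or of earlier work showing how that gain depends on the price history.

With a single cohort, the optimal mechanism is that of the FedEx problem (Fiat et al. 2016). With many cohorts, a posted price must serve all of them at once. This restriction matters: a firm that can treat cohorts separately may gain a factor linear in $S$ (§4.2). Bounds for menus offered cohort by cohort therefore do not give bounds for calendars. Correa et al. (2020) study the value of observing arrival times in a model with discounting.

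For general unit-demand buyers, lotteries can outperform deterministic prices by an unbounded factor (Briest et al. 2015, Hart and Nisan 2019). Chawla et al. (2019, 2022) obtain logarithmic and constant bounds when buyers may purchase repeatedly from a static menu. We borrow their log-uniform rescaling of prices in Theorem 3. The constant $e$ arises from maximizing $x\ln(1/x)$, as it does in robust pricing (Bergemann and Schlag 2008) and online bidding (Chrobak et al. 2008).

**Proofs.** All proofs are in the appendix.

## 2. Model

A monopolist with zero cost and unlimited supply sells one product in periods $1,\dots,T$. Customers are infinitesimal and have unit demand. Each has a valuation $v\in(0,\bar V]$ and a *window* $I=[t,d]=\{t,\dots,d\}$, where $t$ is her arrival period and $d-t\le S$ is her willingness to wait. The valuations of customers with window $I$ form an arbitrary finite measure $\nu_I$. Let
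$$R_I(z)=z\,\nu_I([z,\infty)),\qquad R_I(\infty)=0 .$$
The price $\infty$ stands for any price that nobody accepts.

A calendar is a vector $\mathbf p\in[0,\infty]^T$. Its *effective price* for window $I$ is $M_I(\mathbf p)=\min_{s\in I}p_s$. The optimal calendar revenue is
$$\mathrm{DET}=\sup_{\mathbf p}\sum_I R_I(M_I(\mathbf p)).$$

A *policy* is a stochastic process $(P_s)$ with values in $[0,\infty]$, whose law is known to customers. Each customer's information is a filtration to which the prices in her window are adapted. She chooses a stopping time $\tau\in I\cup\{\infty\}$, where $\tau=\infty$ means that she does not buy. Maximizing her surplus amounts to minimizing her expected *cost*,
$$c_I(v)=\min_\tau\ \mathbb E\big[P_\tau\mathbf 1\{\tau<\infty\}+v\mathbf 1\{\tau=\infty\}\big].\tag{1}$$
Indifferent customers buy, although our upper bounds hold under any tie-breaking rule. We write $\mathrm{REV}$ for the expected revenue of the policy.

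**Information.** The history is *public* if all customers share one filtration $(\mathcal F_s)$, which may contain announcements as well as prices. Customers have *look-back* $h$ if a customer who arrives in period $t$ observes only the date and the prices from period $t-h$ onward.

**Stationary Markets.** In a stationary market the horizon is infinite, $S\ge1$, and $\nu_{[t,t+w]}=\nu_w$ for all $t\geq 1$ and $0\le w\le S$. We write $R_w$ for the corresponding revenue curve. Revenue is measured as a long-run average over cohorts, using the lower limit for calendars and the upper limit for policies. Let $\rho_h(S)$ be the supremum of $\mathrm{REV}/\mathrm{DET}$ over stationary markets and policies under look-back $h$. Let $\rho_{\rm pub}(S)$ be the same supremum under a public history.

Finite-horizon upper bounds carry over to stationary markets. The first $T$ cohorts form a market with horizon $T+S$ and some optimal calendar revenue $\mathrm{DET}_T$. Repeating a calendar of that length forever shows that
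$$\mathrm{DET}_T\le (T+S)\,\mathrm{DET}.\tag{2}$$

Besbes and Lobel (2015, Theorem 1) prove that, in a stationary market with any finite price set in $[0,\bar V]$, some optimal calendar is cyclic with length at most $2S$. The repeated calendars above use finitely many prices, and capping prices at $\bar V$ loses no revenue. Hence $\mathrm{DET}$ is also the supremum of revenue over cycles of length at most $2S$.

We use the following standard envelope property (cf. Myerson 1981).

**Lemma 1.** *The function $c_I$ is concave, nondecreasing and 1-Lipschitz, with $c_I(0)=0$. The function*
$$\pi_I(v)=c_I(v)-v\,c_I'(v+)$$
*is nonnegative, nondecreasing and right-continuous. Every optimal rule at $v$ has expected payment at most $\pi_I(v)$. If $c_I$ is differentiable at $v$, that payment equals $\pi_I(v)$, and the probability of no purchase is $c_I'(v)$.*

**Discussion of the Assumptions.** Preferences and commitment are as in Besbes and Lobel (2015). Impatience takes the form of a deadline, and there is no other cost of waiting. We allow all nonnegative prices, because our constructions rescale them. The markets behind our lower bounds spread valuations over many orders of magnitude. They identify the worst case and are not estimates of typical gains.

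## 3. Pricing with a Public History

A natural way to make a policy predictable is to draw its path in advance and announce it. This can lose nearly all of the revenue. Suppose that $P_1=1$, and that $P_2$ is $\infty$ with a small probability $\varepsilon$ and $0$ otherwise. A customer with window $[1,2]$ and valuation $1/\varepsilon$ pays $1$. If the path is announced, she pays $\varepsilon$ on average. We therefore construct new prices from the customers' stopping values.

### 3.1. The Geometry of Costs and Payments

**Triangles and Rectangles.** A *table* is a real vector indexed by all nonempty intervals $I\subseteq[1,T]$. For an interval $J$ and a period $s\in J$, define the tables
$$\Delta_J(I)=\mathbf 1\{I\subseteq J\},\qquad B_{J,s}(I)=\mathbf 1\{s\in I\subseteq J\}.$$
In arrival–deadline coordinates, $\Delta_J$ is a triangle and $B_{J,s}$ is a rectangle. Let $\mathcal T$ and $\mathcal B$ be the cones of nonnegative combinations of triangles and of rectangles, respectively. Both cones are finitely generated and hence closed. If $J^-$ and $J^+$ are the parts of $J$ before and after $s$, and $\Delta_\emptyset=0$, then
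$$B_{J,s}=\Delta_J-\Delta_{J^-}-\Delta_{J^+}.\tag{3}$$

Under a calendar, the windows that contain no price at or below $v$ form a union of triangles. As $v$ rises, rectangles are removed from these triangles. The next lemma shows that it is enough for these two properties to hold on average.

**Lemma 2 (Implementation).** *Let $X^1,\dots,X^K\in\mathcal T$ satisfy $X^1=\Delta_{[1,T]}$ and $X^{k}-X^{k+1}\in\mathcal B$ for all $k<K$. Then there are random sets $A_1\subseteq\dots\subseteq A_K\subseteq[1,T]$ such that $\mathbb P(A_k\cap I=\emptyset)=X^k(I)$ for all $k$ and $I$.*

Under a stochastic policy, the windows that buy in a given period need not form a rectangle. Nevertheless, the geometry survives in expectation.

**Lemma 3.** *Suppose the history is public. For every $v>0$,*

*(a) the cost table $(c_I(v))_I$ belongs to $\mathcal T$;*

*(b) the payment table $(\pi_I(v))_I$ belongs to $\mathcal B$.*

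Part (b) is the key step. Among customers with the same valuation, those with early deadlines buy today and the others wait. A customer who waits expects to pay less than today's price. Today's price is therefore large enough to cover the future payment rectangles that reach the deadlines of those who wait. What is left over decomposes into new rectangles. The argument needs all customers present to agree on the law of future prices.

### 3.2. The Calendar Representation

By Lemma 1, for almost every $v$,
$$\frac{d}{dv}\,\frac{c_I(v)}{v}=-\frac{\pi_I(v)}{v^2}.\tag{4}$$
The table $c(v)/v$ thus lies in $\mathcal T$ and decreases by elements of $\mathcal B$, which is what Lemma 2 requires.

**Theorem 1 (Calendar Representation).** *For every finite-horizon policy with a public history, there is a random calendar $\mathbf p$ such that*
$$\mathbb P\big(M_I(\mathbf p)>v\big)=\frac{c_I(v)}{v}\qquad\text{for every window $I$ and every }v>0 .$$

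In the two-period example, the costs for the windows $[1,1]$, $[2,2]$ and $[1,2]$ are $\min\{1,v\}$, $\varepsilon v$ and $\min\{1,\varepsilon v\}$. To represent them, draw $U$ uniformly from $[0,1]$ and set $p_1=1/U$. Set $p_2=\infty$ if $U\le\varepsilon$, and $p_2=0$ otherwise.

Marking the random calendar down by a fixed factor gives the revenue guarantee.

**Theorem 2.** *Suppose the history is public, and let $\mathbf p$ be as in Theorem 1. If the calendar $\mathbf p/e$ is drawn and announced in advance, every customer type $(I,v)$ pays in expectation at least $1/e$ of her expected payment under the policy. Consequently,*
$$\mathrm{REV}\le e\cdot\mathrm{DET}$$
*in every finite-horizon market and in every stationary market.*

The lottery over calendars depends only on the policy, and not on demand. In a stationary market, the optimal cycles of Besbes and Lobel (2015) are therefore within a factor $e$ of every public price process.

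### 3.3. Lower Bounds

**Proposition 1.** *The supremum of $\mathrm{REV}/\mathrm{DET}$ over finite-horizon markets and policies with a public history equals $e$.*

The construction is recursive. The firm induces an early purchase by threatening to suspend sales for a random length of time. A calendar achieves the same effect only by carrying out the suspension. The business lost during a suspension consists of smaller markets of the same kind.

That construction uses time-varying demand. Randomization also helps in the simplest stationary markets.

**Proposition 2.** *For every $S\ge1$, we have $7/6\le\rho_{\rm pub}(S)\le e$.*

The lower bound is obtained with $S=1$, by letting the logarithm of the price follow a simple random walk.

## 4. Pricing with a Hidden History

We now drop the assumption of common information. Customers who arrived at different times may have seen different prices, and may disagree about the future.

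### 4.1. A Bound for Arbitrary Information

**Theorem 3.** *Whatever information customers have,*
$$\mathrm{REV}\le\big(\ln(S+1)+2\big)\,\mathrm{DET}$$
*in every finite-horizon or stationary market with willingness to wait at most $S$.*

A customer with valuation $v$ turns down a price $P$ only if her risk of ending up without the product is at most $P/v$. She sees at most $S+1$ prices during her window. The proof uses these two facts to show that it is essentially enough to announce the realized path, marked up by a factor between $1$ and $S+1$.

### 4.2. A Matching Lower Bound

We first bound what a calendar can achieve when windows have similar lengths.

**Lemma 4.** *In a stationary market in which every customer's window has between $L$ and $L'$ periods,*
$$\mathrm{DET}\le \frac{L'}{L}\,\sup_z\sum_w R_w(z).$$

A calendar can hardly separate such customers. With a hidden history, the firm can separate them through their beliefs.

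**Theorem 4.** *For every finite look-back $h\ge0$ and every $S\ge3$,*
$$\ln S-5\ln\ln S-8\ \le\ \rho_h(S)\ \le\ \ln(S+1)+2 .$$
*In particular, $\rho_h(S)/\ln S\to1$ as $S\to\infty$, uniformly in $h$.*

The firm runs a sequence of markdowns, each of which stops at a random step. Well before a markdown starts, the firm uses small variations in a prohibitive regular price to give clues about where it will stop. Earlier arrivals see sharper clues. Each cohort therefore attaches its own probability to the event that the current markdown step is the last, and each has its own threshold valuation for buying. One posted price then acts as a different cutoff for each cohort. A longer look-back does not prevent this, because the firm can give the clues earlier. The market that we construct depends on $h$.

**Comparison with Tracking.** A firm that can condition prices on arrival times may gain much more. For each $w$ with $S/2\le w\le S$, let customers with patience $w$ have valuation $2^{-w}$ and mass $2^w$. Lemma 4 gives $\mathrm{DET}\le4$. Quoting the price $2^{-a}$ to customers who arrived $a$ periods ago earns one unit from each patience class, and hence at least $S/2$ in total. The gain from tracking can thus be at least $S/8$.

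## 5. Rationing, Lotteries, and Consumer Stockpiling

We return to a finite horizon and a public history.

**Rationing and Lotteries.** An *anonymous mechanism* posts in each period $s$ a finite, $\mathcal F_s$-measurable menu of pairs $(q,x)\in[0,1]\times[0,\infty)$ that includes $(0,0)$. Each customer present selects one pair. She pays $x$ in expectation and receives the product with probability $q$, independently of the public process. If she does not receive it, she may select again in later periods of her window. Selling at price $p$ with fill rate $q$ corresponds to the pair $(q,qp)$.

**Proposition 3.** *In a finite-horizon market with a public history, every anonymous mechanism earns at most $e\cdot\mathrm{DET}$.*

**Stockpiling.** Following Besbes and Lobel (2015, §6), consider consumers who are present in all periods and start with no inventory. Each values one unit per period at $v$, can carry at most $w$ units between periods, and consumes whenever she holds a unit. The distribution of $(v,w)$ is arbitrary.

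**Proposition 4.** *Over a finite horizon and with a public history, every policy earns from stockpiling consumers at most $e$ times the optimal calendar revenue from those consumers.*

The proof separates the consumer's problem into one stopping problem for each consumption date. Such decompositions are classical in inventory theory with random prices (see Golabi 1985).

## 6. Conclusions

For customers with valuations and deadlines, the worst-case value of unpredictable pricing depends on what they can observe. With a public history it is at most a factor $e$, and this bound is exact when demand may vary over time. With any finite look-back it grows as $\ln S$, even in stationary markets. A complete public price record thus limits what a firm can gain over a preannounced cycle, while a record of fixed length does not.

We have not determined the exact constant for stationary markets with a public history, which lies in $[7/6,e]$. It is also open whether a constant bound holds when customers discount or incur waiting costs.

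## Appendix. Proofs

**Proof of Lemma 1.** A rule with expected payment $x\geq 0$ and no-purchase probability $q$ costs $x+qv$. So $c_I$ is a minimum of affine functions with slopes in $[0,1]$, and $0\le c_I(v)\le v$. This gives the properties of $c_I$.

If the rule is optimal at $v$, then $q$ is a supergradient of $c_I$ at $v$. Hence $x=c_I(v)-vq\le\pi_I(v)$, with equality and $q=c_I'(v)$ at points of differentiability.

Concavity makes $\pi_I$ nonnegative and right-continuous. For $u>v$, it also gives $c_I(u)-c_I(v)\ge(u-v)c_I'(u+)$. Therefore $\pi_I(u)-\pi_I(v)\ge v\,[c_I'(v+)-c_I'(u+)]\ge0$. □

**Proof of Lemma 2.** Call a maximal interval of $[1,T]\setminus A$ a *gap* of $A$. For a random set $A$,
$$\mathbb P(A\cap I=\emptyset)=\sum_J\mathbb P(J\text{ is a gap of }A)\,\Delta_J(I).$$
The tables $\Delta_J$ form a basis, because their matrix is unitriangular with respect to inclusion. So $A$ implements a table exactly when its gap probabilities are the coefficients of that table in this basis.

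Take $A_1=\emptyset$, and suppose that $A_k$ has been constructed. Let $g_J$ and $g'_J$ be the coefficients of $X^k$ and $X^{k+1}$. Write $X^k-X^{k+1}=\sum f(J,s)B_{J,s}$ with $f\ge0$. Let $b_J$ be the sum of $f(J',s)$ over the pairs for which $J$ is one of the two parts of $J'\setminus\{s\}$. By (3),
$$g'_J=g_J+b_J-\sum_{s\in J}f(J,s)\ \ge 0.\tag{5}$$

Start from $A_k$ and visit the intervals in order of nonincreasing length. If $J$ is a gap of the current set when it is visited, add at most one of its points, choosing $s$ with probability $f(J,s)/(g_J+b_J)$. Here $0/0=0$. By (5), these probabilities sum to at most one.

We claim that $J$ is a gap at its visit with probability $g_J+b_J$, so that it is split at $s$ with probability $f(J,s)$. Indeed, $J$ is a gap at that time exactly when it was a gap of $A_k$ or was created by splitting a longer interval. These events are disjoint, and the claim follows by induction along the order of visits.

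Later visits neither create nor destroy the gap $J$. Its final probability is therefore $g'_J$, and we let $A_{k+1}$ be the resulting set. □

**Proof of Lemma 3.** Fix $v$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Backward induction for (1) gives $c_{[t,d]}=\mathbb E\,C_{t,d}$, where
$$C_{d+1,d}=v,\qquad C_{t,d}=\min\{P_t,\ \mathbb E_tC_{t+1,d}\}.\tag{6}$$
These variables lie in $[0,v]$ and are nonincreasing in $d$. Enlarging a window can only lower its cost.

*(a)* By inclusion–exclusion, the coefficient of $\Delta_{[t,d]}$ in the cost table is
$$c_{[t,d]}-c_{[t,d+1]}-c_{[t-1,d]}+c_{[t-1,d+1]},$$
where intervals not contained in $[1,T]$ contribute zero. If $t=1$ or $d=T$, this is nonnegative because costs are nonnegative and monotone in the window. Otherwise, since $x\mapsto\min\{P_{t-1},x\}$ is nondecreasing and 1-Lipschitz,
$$C_{t-1,d}-C_{t-1,d+1}\le\mathbb E_{t-1}\big[C_{t,d}-C_{t,d+1}\big].$$
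Taking expectations shows that the coefficient is nonnegative.

*(b)* Consider the optimal rule that buys in period $t$ when $P_t\le\mathbb E_tC_{t+1,d}$. By monotonicity in $d$, there is an $\mathcal F_t$-measurable $D_t\in\{t-1,\dots,T\}$ such that a customer present in period $t$ buys exactly when $d\le D_t$. Her conditional expected payment satisfies $\Pi_{d+1,d}=0$ and
$$\Pi_{t,d}=\begin{cases}P_t,& d\le D_t,\\ \mathbb E_t\Pi_{t+1,d},& d>D_t.\end{cases}$$
Payment is part of cost, so $\Pi_{t,d}\le C_{t,d}$.

By backward induction on $t$, we construct bounded, $\mathcal F_t$-measurable weights $W_t(s,b)\ge0$, for $t\le s\le b\le T$, such that
$$\Pi_{t,d}=\sum_{s,b:\ t\le s\le d\le b}W_t(s,b)\qquad\text{for all }d\in[t,T].\tag{7}$$
There is nothing to construct for $t=T+1$. Given the weights for $t+1$, set
$$W_t(s,b)=\mathbf 1\{b>D_t\}\ \mathbb E_tW_{t+1}(s,b)\qquad\text{for }s>t.\tag{8}$$
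For $d\in[t,T]$, let
$$K(d)=\sum_{s,b:\ t<s\le d\le b}W_t(s,b),\qquad r(d)=\Pi_{t,d}-K(d).$$

We show that $r$ is nonnegative and nonincreasing. If $d>D_t$, every $b\ge d$ passes the indicator in (8). So $K(d)=\mathbb E_t\Pi_{t+1,d}$ and $r(d)=0$. This settles the case $D_t=t-1$. If $D_t=T$, then $K\equiv0$ and $r\equiv P_t$.

Suppose that $t\le D_t<T$. For $d\le D_t+1$, the constraint $b\ge d$ excludes no nonzero term of $K(d)$. Hence $K$ is nondecreasing on $[t,D_t+1]$. Moreover, the customer with deadline $D_t+1$ waits, so
$$K(D_t+1)=\big(\mathbb E_t\Pi_{t+1,d}\big)\big|_{d=D_t+1}\le\big(\mathbb E_tC_{t+1,d}\big)\big|_{d=D_t+1}<P_t .$$
Thus $r=P_t-K$ is nonnegative and nonincreasing on $[t,D_t]$, and $r$ vanishes afterward.

Now set $r(T+1)=0$ and $W_t(t,b)=r(b)-r(b+1)\ge0$. This establishes (7).

By (8), $\mathbb EW_a(s,b)$ is nondecreasing in $a$ for $a\le s$. With $W_0=0$, define
$$f([a,b],s)=\mathbb EW_a(s,b)-\mathbb EW_{a-1}(s,b)\ge0 .$$
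Taking expectations in (7) and telescoping,
$$\mathbb E\,\Pi_{t,d}=\sum_{a\le t\le s\le d\le b}f([a,b],s)=\sum_{J,s}f(J,s)\,B_{J,s}([t,d]).$$
By Lemma 1, this table equals $\pi(v)$ for all but countably many $v$. Since $\pi$ is right-continuous and $\mathcal B$ is closed, $\pi(v)\in\mathcal B$ for every $v>0$. □

**Proof of Theorem 1.** For an integer $n\geq 1$, let $c^n$ and $\pi^n$ be the tables of the policy $(P_s+1/n)$. Then $|c_I^n-c_I|\le1/n$. For $k=1,\dots,n^2$, let $v_k=k/n$ and $X^k=c^n(v_k)/v_k$.

All prices are at least $v_1$, so $X^1=\Delta_{[1,T]}$. Lemma 3(a) gives $X^k\in\mathcal T$. By (4) and Lemma 3(b),
$$X^k-X^{k+1}=\int_{v_k}^{v_{k+1}}\frac{\pi^n(u)}{u^2}\,du\in\mathcal B .$$
Take the sets $A_k$ from Lemma 2, and define $p^n_s=\min\{v_k:s\in A_k\}$, with $\min\emptyset=\infty$. Because the sets are nested, $\mathbb P(M_I(\mathbf p^n)>v_k)=X^k(I)$. The prices lie on the grid or are infinite, so
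$$\mathbb P(M_I(\mathbf p^n)>v)\to c_I(v)/v\qquad\text{for every }v>0 .$$

The space $[0,\infty]^T$ is compact, so a subsequence of $(\mathbf p^n)$ converges in distribution to some $\mathbf p$. Each $M_I$ is continuous. The claimed identity therefore holds at every $v>0$ that is not an atom of $M_I(\mathbf p)$. Both sides are right-continuous, so it holds for all $v>0$. □

**Proof of Theorem 2.** By Theorem 1 and (4), $M_I(\mathbf p)$ has density $\pi_I(u)/u^2$ on $(0,\infty)$. Under $\mathbf p/e$, the expected payment of type $(I,v)$ is
$$\frac1e\,\mathbb E\big[M_I(\mathbf p)\mathbf 1\{M_I(\mathbf p)\le ev\}\big]=\frac1e\int_0^{ev}\frac{\pi_I(u)}{u}\,du\ \ge\ \frac{\pi_I(v)}{e}\int_v^{ev}\frac{du}{u}=\frac{\pi_I(v)}{e}.$$
The inequality uses the monotonicity of $\pi_I$. By Lemma 1, she pays at most $\pi_I(v)$ under the policy. Integrating over types shows that the expected revenue of $\mathbf p/e$ is at least $\mathrm{REV}/e$. No realization earns more than $\mathrm{DET}$. The stationary case follows from (2). □

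**Proof of Proposition 1.** Let $\rho$ be the supremum. By Theorem 2, $\rho\le e$. Take a market and a policy with ratio $r$, and fix $\varepsilon\in(0,1)$ and an integer $n\geq 1$. Rescale valuations, prices and masses so that all valuations are at most $\varepsilon$ and the optimal calendar revenue is $1/e$. The policy then earns $r/e$.

Build a new market from one initial period followed by $n$ consecutive blocks, each containing a copy of the rescaled market. For $j=1,\dots,n$, add a class $j$ with valuation $j$ and mass $1/j$. Its window runs from the initial period to the end of block $j$. Let $H_n=\sum_{j\le n}1/j$.

*A policy.* Post $1-\varepsilon$ in the initial period. Then announce a random $Y\in\{1,\dots,n\}$ with $\mathbb P(Y\ge j)=1/j$. Post $\infty$ in blocks $1,\dots,Y$, and run independent copies of the given policy in the other blocks. Waiting costs class $j$ at least $j\,\mathbb P(Y\ge j)=1$, so it buys at once. Hence
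$$\mathrm{REV}\ge(1-\varepsilon)H_n+\frac re\,(n-H_n).$$

*Calendars.* Fix a calendar. Let $k\ge0$ be the largest integer such that all prices in blocks $1,\dots,k$ exceed $\varepsilon$. The copies yield at most $(n-k)/e$. The classes $j>k$ yield at most $\varepsilon H_n$.

If any class $j\le k$ buys, let $i$ be the smallest such class. Windows are nested, so each later class pays at most $i$. The classes $j\le k$ therefore yield at most
$$i\sum_{j=i}^k\frac1j\le1+i\ln\frac ki\le1+\frac ke .$$
Thus $\mathrm{DET}\le n/e+1+\varepsilon H_n$.

Letting $\varepsilon\to0$ and $r\to\rho$ gives $\rho\,(n+e)\ge eH_n+\rho\,(n-H_n)$. Equivalently, $\rho\ge eH_n/(e+H_n)$. The right side tends to $e$ as $n\to\infty$. □

**Proof of Proposition 2.** The upper bound is Theorem 2. For the lower bound it suffices to take $S=1$. Fix $\lambda>2$ and $K\ge3$. For $k=1,\dots,K$, let $\nu_0$ put mass $2\lambda^{-k}$ at $\lambda^k$, and let $\nu_1$ put mass $\lambda^{-k}$ at $2\lambda^k$.

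*A policy.* Let $P_t=\lambda^{Y_t}$, where $Y_t$ is a simple symmetric random walk on $\{1,\dots,K\}$ that stays in place when it would leave the set. Start it from its stationary distribution, which is uniform. If $1<Y_t=k<K$, cohort $t$ yields at least the following amounts.

- Impatient customers with valuation $\lambda^k$ yield $2$.
- Patient customers with valuation $2\lambda^k$ buy at once, since waiting costs $\lambda^k+\lambda^{k-1}/2$. They yield $1$.
- Patient customers with valuation $2\lambda^{k-1}$ buy in the next period with probability $1/2$. They yield $1/2$.

Hence $\mathrm{REV}\ge\frac72(1-2/K)$.

*Calendars.* By §2, it suffices to consider cycles $(x,y)$ with $x\ge y$. Such a cycle earns $\frac12[R_0(x)+R_0(y)+2R_1(y)]$. Let $\kappa=\lambda/(\lambda-1)$, so that $R_0\le2\kappa$ everywhere.

If $y\in(2\lambda^{k-1},\lambda^k]$ for some integer $k$, then $R_1(y)\le\kappa$. If $y\in(\lambda^k,2\lambda^k]$, then $R_0(y)\le4\kappa/\lambda$ and $R_1(y)\le2\kappa$. In both cases, $R_0(y)+2R_1(y)\le4\kappa(1+1/\lambda)$. Therefore $\mathrm{DET}\le\kappa(3+2/\lambda)$. Letting $\lambda,K\to\infty$ gives the ratio $7/6$. □

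**Proof of Theorem 3.** By (2), it suffices to treat a finite horizon. Let $n=S+1$. Fix a window $I$ and a filtration, and write $M=\min_{s\in I}P_s$. For each valuation $u$, let $\tau_u$ be an optimal rule and let $q(u)=\mathbb P(\tau_u=\infty)$.

For $s\in I$, the event $E_s=\{nP_s<u\}$ is known in period $s$. The customer could change her rule by buying in period $s$ on $E_s\cap\{\tau_u\ge s\}$. This cannot lower her expected cost, and costs are nonnegative. Hence
$$u\,\mathbb P(E_s\cap\{\tau_u=\infty\})\le\mathbb E[P_s\mathbf 1_{E_s}].$$
If $nM<u$, then some $E_s$ occurs. Therefore
$$q(u)\le\mathbb P(nM\ge u)+\sum_{s\in I}\mathbb E\Big[\frac{P_s}{u}\mathbf 1\{nP_s<u\}\Big].\tag{9}$$

By Lemma 1, $c_I(v)=\int_0^vq(u)\,du$. The expected payment at $v$ is $c_I(v)-vq(v)$, and $q(v)\ge\mathbb P(M>v)$. Integrating (9), we find that this payment is at most
$$\mathbb E\big[\min\{v,nM\}\mathbf 1\{M\le v\}\big]+\sum_{s\in I}\mathbb E\int_0^v\frac{P_s}{u}\mathbf 1\{nP_s<u\}\,du.\tag{10}$$

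For the first term of (10), use the identity
$$\min\{v,nM\}\mathbf 1\{M\le v\}=M\mathbf 1\{M\le v\}+\int_1^n\alpha M\,\mathbf 1\{\alpha M\le v\}\,\frac{d\alpha}{\alpha}.$$
For each realized path, $\alpha M\mathbf 1\{\alpha M\le v\}$ is the customer's payment under the calendar $(\alpha P_s)_s$. Summed over all customers, the first term is thus at most $(1+\ln n)\mathrm{DET}$.

For the second term, let $G_s=\sup_u\sum_{I\ni s}R_I(u)$. Summed over all customers, this term equals
$$\sum_s\mathbb E\int_0^\infty\frac{P_s}{u^2}\,\mathbf 1\{nP_s<u\}\sum_{I\ni s}R_I(u)\,du\ \le\ \frac1n\sum_sG_s .$$
Fix a residue class modulo $n$. Post a near-maximizer for $G_s$ in each period $s$ of that class, and post $\infty$ in all other periods. A window contains at most one period of the class, so the $G_s$ in the class sum to at most $\mathrm{DET}$. Hence $\sum_sG_s\le n\,\mathrm{DET}$. Adding the two bounds proves the theorem. □

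**Proof of Lemma 4.** Fix a calendar, and assign each interval to the earliest period at which its minimum price is attained. Let $J_s$ be the maximal interval around $s$ in which earlier prices exceed $p_s$ and later prices are at least $p_s$. The intervals assigned to $s$ are those with $s\in I\subseteq J_s$.

Suppose that $J_s$ has $a$ periods up to and including $s$, and $b\le\infty$ periods from $s$ onward. The number of intervals of length $n$ assigned to $s$ is
$$N_s(n)=\max\big\{0,\ \min\{n,\,a,\,b,\,a+b-n\}\big\}.$$
The ratio $N_s(n)/n$ is nonincreasing in $n$. So $N_s(n)\le(L'/L)N_s(L)$ for $L\le n\le L'$. The first $T$ cohorts therefore yield at most
$$\frac{L'}{L}\sum_{s\le T+S}N_s(L)\sum_wR_w(p_s).$$
The intervals counted by $\sum_{s\le T+S}N_s(L)$ have distinct starting periods, none later than $T+S$. That sum is thus at most $T+S$. Divide by $T$ and let $T\to\infty$. □

**Proof of Theorem 4.** The upper bound is Theorem 3. Let $\ell=\lfloor\ln S-5\ln\ln S-3\rfloor$. If $\ell<2$, the lower bound is negative and there is nothing to prove. Otherwise, we construct a market and a policy with ratio at least $\ell-4$. Set
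$$\theta=1-\frac1\ell,\qquad m=\ell^2,\qquad N=\lceil\ell\,\theta^{-m}\rceil,\qquad Q=\ell N,\qquad\Lambda=\ell^3+\lceil h/Q\rceil .$$
Divide time into *seasons*, each consisting of $\ell\Lambda$ *slots* of $Q$ periods. For $1\le j\le\ell\Lambda$ and $1\le k\le N$, let
$$z_{j,k}=\theta^{(m+1)(jN+k)}.$$

*The market.* For each such $(j,k)$ and each $1\le i\le m$, a class $(i,j,k)$ arrives in every period. Its patience, valuation and mass are, respectively,
$$w_i=(\Lambda-i)Q-h,\qquad v_{i,j,k}=\theta^{-i}z_{j,k},\qquad\frac{1-\theta}{v_{i,j,k}} .$$
All window lengths $w_i+1$ lie between $\theta\ell^3Q$ and $\ell^3Q$. Since $\ln\theta^{-m}\le\ell^2/(\ell-1)\le\ell+2$, we have $N\le\ell e^{\ell+3}$. Using $\ell\le\ln S$, we obtain $w_i\le\ell^5e^{\ell+3}\le S$.

The valuations are distinct integer powers of $\theta$, all below one. So for every price $z$,
$$\sum_wR_w(z)\le(1-\theta)(1+\theta+\theta^2+\cdots)=1 .$$
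Lemma 4 gives $\mathrm{DET}\le1/\theta$.

*The policy.* Seasons are independent and identically distributed. Within a season, draw independent variables $\xi_{j,k}$ uniformly from $[0,1]$, and let
$$A_{j,i}=\{k\le N:\ \xi_{j,k}\le\theta^{m-i}\},\qquad i=0,\dots,m.$$
Prices are set as follows.

- In period $k\le N$ of slot $j$, post $z_{j,k}$ if no $k'<k$ belongs to $A_{j,0}$. The markdown thus stops after the first element of $A_{j,0}$.
- In the last period of every slot, post a *signal* price in $(1,2]$. For $j>\Lambda$ and $1\le i\le m$, the signal in slot $j-\Lambda+i$ encodes $A_{j,i}$. Signals encode nothing else, so finitely many signal prices suffice.
- Otherwise, post $\infty$.

*Purchases.* Consider a customer of class $(i,j,k)$ with $j>\Lambda$, whose deadline falls in slot $j$ at position $N$ or later. Her observations start $w_i+h=(\Lambda-i)Q$ periods before her deadline, which is in slot $j-\Lambda+i$. She therefore learns $A_{j,i},\dots,A_{j,m}$ before slot $j$ starts, and she misses the signals for $A_{j,1},\dots,A_{j,i-1}$.

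She arrives in the same season and before slot $j$. All prices in her window before step $k$ of slot $j$ exceed her valuation, because consecutive markdown prices differ by the factor $\theta^{m+1}$. So she is still present at that step.

Consider the event that $z_{j,k}$ is posted and $k\in A_{j,i}$. She observes this event, and its probability is $(1-\theta^m)^{k-1}\theta^{m-i}$. On it, all she knows about $\xi_{j,k}$ is that it is at most $\theta^{m-i}$. She therefore assigns probability $\theta^i$ to $k\in A_{j,0}$, in which case no affordable price appears again by her deadline. Waiting costs at least $\theta^iv_{i,j,k}=z_{j,k}$, so she buys.

For each such deadline, the expected revenue from her class is at least
$$\frac{1-\theta}{v_{i,j,k}}\;z_{j,k}\;(1-\theta^m)^{k-1}\theta^{m-i}=\frac1\ell\,\theta^m(1-\theta^m)^{k-1}.$$
Summing over $k\le N$ and $i\le m$ gives
$$\ell\,\big[1-(1-\theta^m)^N\big]\ \ge\ \ell\,(1-e^{-\ell})\ \ge\ \theta\ell .$$
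This revenue is earned for every deadline at position $N$ or later in a slot $j>\Lambda$. Such deadlines make up a fraction at least $\theta^2$ of all periods. Windows have bounded length, so averaging over deadlines and over cohorts gives the same limit. Thus $\mathrm{REV}\ge\theta^3\ell$, and
$$\frac{\mathrm{REV}}{\mathrm{DET}}\ge\theta^4\ell\ge\ell-4\ge\ln S-5\ln\ln S-8 .\qquad\square$$

**Proof of Proposition 3.** Let $\varphi_t(z)=\min\{x+(1-q)z\}$, where the minimum is over the menu of period $t$. A customer's conditional cost satisfies $C_{d+1,d}=v$ and $C_{t,d}=\varphi_t(\mathbb E_tC_{t+1,d})$. The function $\varphi_t$ is concave, has slopes in $[0,1]$, and vanishes at zero.

Take independent uniform variables $\xi_t$, independent of $\mathcal F_T$, and define
$$P_t=\inf\{z\ge0:\ \varphi_t'(z+)\le\xi_t\}.$$
Then $\mathbb P(P_t>z\mid\mathcal F_T)=\varphi_t'(z+)$. So averaging $\min\{P_t,z\}$ over $\xi_t$ gives $\varphi_t(z)$.

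Consider the policy $(P_t)$ with the public filtration generated by $\mathcal F_t$ and $\xi_1,\dots,\xi_t$. By backward induction in (6), its expected continuation costs coincide with those of the mechanism. The two therefore have the same functions $c_I$.

The cost of any strategy in the mechanism is its expected payment plus $v$ times its probability of failure. The proof of Lemma 1 thus shows that type $(I,v)$ pays at most $\pi_I(v)$. The proof of Theorem 2 gives a random calendar that collects at least $\pi_I(v)/e$ from her. □

**Proof of Proposition 4.** Define a consumer's cost as her payments plus $v$ for each period without consumption. Let $I_d=[\max\{1,d-w\},d]$. We claim that her minimal expected cost is $\sum_dc_{I_d}(v)$.

Given any plan, use units in the order of purchase. She consumes whenever she can, so the consumption date of a unit is known when it is bought, and is at most $w$ periods later. The purchase date of the unit consumed in period $d$ is therefore a stopping time with values in $I_d\cup\{\infty\}$. So the plan costs at least $\sum_dc_{I_d}(v)$.

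Conversely, apply the optimal rule from the proof of Lemma 3 to each $I_d$ separately. After the purchases of period $s$, a date $d\ge s$ is covered exactly when
$$d\le\max_{t\le s}\ \min\{D_t,\ t+w\}.$$
The covered dates form an initial segment of $[s,s+w]$. The combined plan thus respects her capacity and consumes whenever a unit is held. This proves the claim.

As in Lemma 1, her expected payment under any optimal plan is at most $\sum_d\pi_{I_d}(v)$. Under a calendar, the plan above pays $M_{I_d}$ for date $d$ whenever $M_{I_d}\le v$. By the proof of Theorem 2, the random calendar $\mathbf p/e$ collects at least $\sum_d\pi_{I_d}(v)/e$ from her. Integrating over consumers completes the proof. □
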